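# Maximum Constraint Satisfaction on Diamonds: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krokhin and Larose proved that the weighted maximum constraint satisfaction problem (Max CSP) is solvable in cubic time when the allowed predicates are supermodular on a diamond lattice with at least two atoms. Their proof sorts these predicates into six types and verifies a flow network type by type. We give a short proof of the same theorem, with the same time bound, that needs no classification. An instance with $q$ constraints is reduced to a maximum-weight independent set problem in a bipartite graph with at most $2q$ vertices, and the key step is one application of the modular law. The proof works unchanged on every finite complemented modular lattice. We also give a direct proof of their partial converse: if all unary and binary 2-monotone predicates are allowed, then adding any non-supermodular predicate makes the problem **NP**-hard.

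**Keywords:** maximum constraint satisfaction, supermodularity, diamond, modular lattice, bipartite graph

## 1 Introduction

In the maximum constraint satisfaction problem, one assigns values to variables so that the satisfied constraints have as large a total weight as possible. The complexity of this task depends on which constraints are allowed. Throughout, $D$ is a finite set with $|D|>1$, and a *predicate* on $D$ is a function $D^m\to\{0,1\}$, whose values are treated as integers.

**Definition 1.** Let $\mathcal F$ be a finite set of predicates on $D$. An instance of Max CSP($\mathcal F$) consists of variables $x_1,\dots,x_t$ and $q$ *constraints* with non-negative integer weights $\rho_1,\dots,\rho_q$. A constraint is a member of $\mathcal F$ applied to a tuple of variables, possibly with repetitions. We regard the $i$-th constraint as a function $f_i:D^t\to\{0,1\}$ of all the variables. The task is to find an assignment $\mathbf x\in D^t$ of maximum *value* $\sum_i\rho_i f_i(\mathbf x)$.

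*Example 1.* If $D=\{0,1\}$ and the only allowed predicate is $x\ne y$, we obtain Max Cut, which is **NP**-hard even with unit weights [5].

Creignou [3] determined the tractable sets $\mathcal F$ for $|D|=2$. For larger domains, Cohen, Cooper, Jeavons and Krokhin [2] proved tractability for supermodular predicates on distributive lattices, and for 2-monotone predicates on all finite lattices. Krokhin and Larose [9, Theorem 6] (see also [10]) then treated all supermodular predicates on a diamond $\mathcal L$, in time $O(t^3|\mathcal L|^3+q^3)$. This is the theorem that we reprove.

Polynomial-time solvability also follows from later, more general results. Thapper and Živný [13] (see also [8]) showed that a linear programming relaxation is exact on every finite lattice, by constructing symmetric fractional polymorphisms of all arities. For submodular functions given by an oracle, Kuivinen [11] found a pseudo-polynomial minimization algorithm on products of diamonds, and Fujishige et al. [4] found a polynomial one. Mizutani [12] recently gave a strongly polynomial algorithm on products of finite modular lattices. These approaches depend on general linear programming or on the ellipsoid method, and they do not supply the cubic bound.

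The closest argument to ours is the original one. Our Lemma 1, which writes the set of satisfying tuples as the union of a down-set and an up-set, is essentially the opening step of the classification in [9, Theorem 5, Claims 0 and 1]. We prove it in full. The new ingredient is Lemma 2, which shows that these sets need only be compared in pairs. It removes the rest of the classification, the part of the network that encodes values of variables, and the verification by types. What remains is a bipartite conflict graph. Such graphs were used for supermodular functions of Boolean variables by Billionnet and Minoux [1], and the networks of [2, 9] also contain a pair of vertices for each constraint.

Section 2 collects the background. Section 3 contains the two lemmas, and Section 4 derives the cubic algorithm. Section 5, which is independent of Sections 3 and 4, proves the partial converse.

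## 2 Preliminaries

Let $\mathcal L$ be a lattice on $D$, with order $\sqsubseteq$, meet $\sqcap$, join $\sqcup$, least element $0_{\mathcal L}$ and greatest element $1_{\mathcal L}$. The power $\mathcal L^t$ is ordered coordinatewise, and its least and greatest elements are denoted by $\mathbf 0$ and $\mathbf 1$. As in the theorem of [9], a *diamond* consists of $0_{\mathcal L}$, $1_{\mathcal L}$ and $n\ge2$ pairwise incomparable elements between them, called *atoms*.

We use only two properties of diamonds.

- **(C)** If $u\sqsubseteq x\sqsubseteq v$, then some $x'$ satisfies $x\sqcap x'=u$ and $x\sqcup x'=v$.
- **(M)** If $d\sqsubseteq c$, then $d\sqcup(w\sqcap c)=(d\sqcup w)\sqcap c$ for every $w$.

To check (C), take $x'=v$ if $x=u$, and $x'=u$ if $x=v$. Otherwise $u=0_{\mathcal L}$, $v=1_{\mathcal L}$ and $x$ is an atom, so any other atom will do. The modular law (M) is immediate when $d=0_{\mathcal L}$, $c=1_{\mathcal L}$ or $d=c$, and in a diamond one of these always holds.

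Both properties pass from $\mathcal L$ to $\mathcal L^t$ coordinatewise. The finite lattices satisfying both are exactly the finite *complemented modular* lattices: given (M) and a complement $y$ of $x$, the element $x'=(u\sqcup y)\sqcap v$ witnesses (C).

**Definition 2.** A predicate $f:D^m\to\{0,1\}$ is *supermodular* on $\mathcal L$ if
$$f(\mathbf a)+f(\mathbf b)\le f(\mathbf a\sqcap\mathbf b)+f(\mathbf a\sqcup\mathbf b)\qquad\text{for all }\mathbf a,\mathbf b\in D^m.\tag{1}$$
We write $\mathrm{Spmod}_{\mathcal L}$ for the set of these predicates.

By (1), *the tuples satisfying a supermodular predicate are closed under meet and join*. Since the operations act coordinatewise, a constraint built from a supermodular predicate is supermodular as a function on $\mathcal L^t$.

In running times, arithmetic operations on weights have unit cost, as do look-ups in the tables of $\mathcal L$ and of the fixed set $\mathcal F$. The only outside result needed for the algorithm is the following.

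**Theorem 1 ([6]).** *A minimum source–sink cut in a directed network with $k$ vertices and non-negative capacities can be found in $O(k^3)$ time.*

It is a classical consequence that a maximum-weight independent set in a bipartite graph with $k$ vertices and non-negative weights can be found in $O(k^3)$ time. Indeed, let $W$ be the total weight. Add an arc from a source to each left vertex and from each right vertex to a sink, with capacity equal to the weight of that vertex. Direct the edges from left to right, with capacity $W+1$. A cut with source side $S$ avoids these last arcs exactly when the left vertices in $S$ and the right vertices outside $S$ form an independent set. Its capacity is then $W$ minus the weight of that set.

## 3 The two parts of a supermodular predicate

In this section and the next, $\mathcal L$ is a diamond, or any other finite lattice satisfying (C) and (M).

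**Definition 3.** The *lower part* and the *upper part* of a predicate $f$ on $\mathcal L^t$ are, respectively,
$$A=\{\mathbf x: f(\mathbf y)=1\text{ for all }\mathbf y\sqsubseteq\mathbf x\},\qquad B=\{\mathbf x: f(\mathbf y)=1\text{ for all }\mathbf y\sqsupseteq\mathbf x\}.$$

A non-empty lower part contains $\mathbf 0$, and a non-empty upper part contains $\mathbf 1$. Write $\mathbf x[s{:=}b]$ for the tuple obtained from $\mathbf x$ by setting coordinate $s$ to $b$.

**Lemma 1.** *Let $f$ be a supermodular predicate on $\mathcal L^t$, with lower part $A$ and upper part $B$.*

*(a) $f(\mathbf x)=1$ if and only if $\mathbf x\in A\cup B$.*

*(b) $A=A^1\times\dots\times A^t$ and $B=B^1\times\dots\times B^t$, where*
$$A^s=\{a: f(\mathbf 0[s{:=}b])=1\text{ for all }b\sqsubseteq a\},\qquad B^s=\{a: f(\mathbf 1[s{:=}b])=1\text{ for all }b\sqsupseteq a\}.$$

*Proof.* (a) Every tuple in $A\cup B$ satisfies $f$. If $\mathbf x\notin A\cup B$, then there are $\mathbf u\sqsubseteq\mathbf x\sqsubseteq\mathbf v$ with $f(\mathbf u)=f(\mathbf v)=0$. With $\mathbf x'$ as in (C), inequality (1) gives $f(\mathbf x)+f(\mathbf x')\le0$, so $f(\mathbf x)=0$.

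(b) The inclusion $A\subseteq\prod_sA^s$ holds by definition. If $\mathbf x\in\prod_sA^s$ and $\mathbf y\sqsubseteq\mathbf x$, then every tuple $\mathbf 0[s{:=}y_s]$ satisfies $f$, and hence so does their join $\mathbf y$. Thus $\mathbf x\in A$. The proof for $B$ is dual. □

Now let $f_1,\dots,f_q$ be supermodular predicates on $\mathcal L^t$, with lower parts $A_i$ and upper parts $B_i$.

**Lemma 2.** *Let $J,K\subseteq\{1,\dots,q\}$. Suppose that the sets $A_j$ $(j\in J)$ and $B_k$ $(k\in K)$ are non-empty, and that a tuple $\mathbf w_{jk}\in A_j\cap B_k$ is given for every $j\in J$ and $k\in K$. Then some tuple satisfies all $f_i$ with $i\in J\cup K$, and one can be found in $O(qt^2|\mathcal L|)$ time.*

*Proof.* We maintain a tuple $\mathbf c$ that satisfies $f_k$ for all $k\in K$, starting from $\mathbf c=\mathbf 1$. If $\mathbf c$ also satisfies $f_j$ for all $j\in J$, we are done. Otherwise choose $j\in J$ with $f_j(\mathbf c)=0$, and put
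$$\mathbf d=\bigsqcup_{k\in K}(\mathbf w_{jk}\sqcap\mathbf c).$$
Each term lies below a member of $A_j$ and so satisfies $f_j$. Hence $f_j(\mathbf d)=1$. (If $K$ is empty, then $\mathbf d=\mathbf 0\in A_j$.) Since $\mathbf d\sqsubseteq\mathbf c$ and $f_j(\mathbf c)=0$, the tuple $\mathbf d$ is strictly below $\mathbf c$.

For each $k\in K$, the definition of $\mathbf d$ and the modular law give
$$\mathbf d=\mathbf d\sqcup(\mathbf w_{jk}\sqcap\mathbf c)=(\mathbf d\sqcup\mathbf w_{jk})\sqcap\mathbf c .$$
The tuple $\mathbf d\sqcup\mathbf w_{jk}$ satisfies $f_k$ because it lies above a member of $B_k$. As $\mathbf c$ satisfies $f_k$ too, so does the meet $\mathbf d$.

We may therefore replace $\mathbf c$ by $\mathbf d$ and repeat. Every replacement lowers a coordinate, so there are at most $t|\mathcal L|$ rounds, each taking $O(qt)$ time. □

## 4 Supermodular constraints on diamonds are solvable in cubic time

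We can now prove the main theorem.

**Theorem 2.** *Let $\mathcal L$ be a diamond or, more generally, a finite complemented modular lattice, and let $\mathcal F\subseteq\mathrm{Spmod}_{\mathcal L}$ be finite. Then an optimal assignment for an instance of* Max CSP($\mathcal F$) *with $t$ variables and $q$ constraints can be found in $O(t^3|\mathcal L|^3+q^3)$ time.*

**Construction.** Let $A_i$ and $B_i$ be the lower and upper parts of the constraint $f_i$. Define a weighted bipartite graph $G$ as follows.

- For each $i$ with $A_i\neq\emptyset$, there is a left vertex $\ell_i$ of weight $\rho_i$.
- For each $i$ with $B_i\neq\emptyset$, there is a right vertex $r_i$ of weight $\rho_i$.
- The vertices $\ell_j$ and $r_k$ are adjacent if $j=k$ or $A_j\cap B_k=\emptyset$.

*Proof.* Let $\mathbf x$ be an assignment. By Lemma 1(a), each constraint satisfied by $\mathbf x$ has a part containing $\mathbf x$. Select the vertex of one such part for each of these constraints. The selected vertices have distinct indices and their parts all contain $\mathbf x$, so they form an independent set. Its weight is the value of $\mathbf x$.

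Conversely, let $\{\ell_j:j\in J\}\cup\{r_k:k\in K\}$ be an independent set. Then $J\cap K=\emptyset$, so its weight is $\sum_{i\in J\cup K}\rho_i$. Moreover, $A_j\cap B_k\ne\emptyset$ for all $j\in J$ and $k\in K$, so Lemma 2 produces an assignment whose value is at least this weight. Applied to a maximum-weight independent set, Lemma 2 therefore produces an optimal assignment.

For the running time, put $N=t|\mathcal L|$. The formulas in Lemma 1(b) give all the factors $A_i^s$ and $B_i^s$ in $O(qN^2)$ time. Two products intersect exactly when their factors intersect in every coordinate. Hence $G$, together with a tuple $\mathbf w_{jk}$ for each non-adjacent pair $\ell_j,r_k$, can be computed in $O(q^2N)$ time. Finding the independent set takes $O(q^3)$ time, and Lemma 2 takes $O(qN^2)$ time. The total is $O(N^3+q^3)$. □

*Example 2.* The assignment given by Lemma 2 need not lie in all the selected parts. On the diamond with atoms $a,b,c$, let $f_1,f_2,f_3$ be the constraints $x\ne a$, $x\ne b$, $x\ne c$. Both $A_1=\{0_{\mathcal L},b,c\}$ and $A_2=\{0_{\mathcal L},a,c\}$ meet $B_3=\{a,b,1_{\mathcal L}\}$, so $\{\ell_1,\ell_2,r_3\}$ is independent. These three parts have no common element, but $1_{\mathcal L}$ satisfies all three constraints.

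## 5 A direct proof of the partial converse

A predicate is *2-monotone* on $\mathcal L$ if it can be written as $\bigwedge_{i\in I}(x_i\sqsubseteq a_i)\vee\bigwedge_{j\in I'}(x_j\sqsupseteq b_j)$ with constants $a_i,b_j\in D$, where either disjunct may be omitted. For diamonds, the next theorem is the hardness half of [9, Theorem 8]. Hardness results of this kind beyond diamonds appear in [10, 7], and we claim no novelty for the statement. As in [9], the proof uses heavily weighted 2-monotone constraints to simulate Boolean variables. However, it does not first reduce to predicates of arity at most two.

**Theorem 3.** *Let $\mathcal L$ be a finite lattice, and let $\mathcal F$ contain all unary and binary 2-monotone predicates on $\mathcal L$. If $\mathcal F\not\subseteq\mathrm{Spmod}_{\mathcal L}$, then* Max CSP($\mathcal F$) *is* **NP**-*hard.*

*Proof.* Choose an $m$-ary predicate $f\in\mathcal F$ and tuples $\mathbf a,\mathbf b$ violating (1). Put
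$$\alpha=f(\mathbf a\sqcap\mathbf b),\qquad\beta=f(\mathbf a\sqcup\mathbf b),\qquad\delta=f(\mathbf a)+f(\mathbf b)-\alpha-\beta>0 .$$
We reduce from Max Cut on an unweighted graph $(V,E)$, writing $0,1$ for $0_{\mathcal L},1_{\mathcal L}$. Call a constraint *heavy* if its weight is $6|E|+1$.

Each vertex $u$ becomes a variable, with the heavy constraint $(u\sqsubseteq0)\vee(u\sqsupseteq1)$. For each ordered pair $(u,v)$ of adjacent vertices, introduce new variables $\mathbf y=(y_1,\dots,y_m)$ and, for each $s$, the heavy constraints
$$\begin{array}{ll}
y_s\sqsupseteq a_s\sqcap b_s, & y_s\sqsubseteq a_s\sqcup b_s,\\
(u\sqsubseteq0)\vee(y_s\sqsupseteq a_s),\qquad & (u\sqsupseteq1)\vee(y_s\sqsubseteq b_s),\\
(v\sqsubseteq0)\vee(y_s\sqsupseteq b_s), & (v\sqsupseteq1)\vee(y_s\sqsubseteq a_s).
\end{array}$$
For $(u,v)=(0,0),(1,0),(0,1),(1,1)$, these hold exactly when $\mathbf y$ equals $\mathbf a\sqcap\mathbf b$, $\mathbf a$, $\mathbf b$, $\mathbf a\sqcup\mathbf b$, respectively. Thus the assignments satisfying all heavy constraints correspond bijectively to the maps $V\to\{0,1\}$.

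For the same ordered pair, add three *light* constraints: $f(\mathbf y)$ with weight $1$, $u\sqsubseteq0$ with weight $\beta$, and $u\sqsupseteq1$ with weight $\alpha$. The light constraints weigh at most $6|E|$ in total, so an optimal assignment satisfies every heavy constraint.

When all heavy constraints hold, the light constraints for the two orientations of an edge contribute $2(\alpha+\beta)$ if its ends have equal values. Otherwise they contribute $f(\mathbf a)+f(\mathbf b)+\alpha+\beta=2(\alpha+\beta)+\delta$. Hence an optimal assignment gives a maximum cut. □

Together, Theorems 2 and 3 give the dichotomy of [9, Theorem 8].

## 6 Conclusion

The cubic algorithm on diamonds rests on two lattice properties. Property (C) splits every supermodular predicate into two parts, and property (M) turns pairwise compatibility of parts into a common satisfying assignment.

Neither lemma holds on all lattices. On a three-element chain, the predicate satisfied only by the middle element is supermodular, but both of its parts are empty. On the pentagon with long side $0_{\mathcal L}\sqsubset d\sqsubset c\sqsubset1_{\mathcal L}$, the lower parts of $x\sqsubseteq c$ and $x\ne c$ each meet the upper parts of $x\sqsupseteq d$ and $x\ne d$, yet these four supermodular constraints have no common solution. Max CSP with supermodular predicates is nevertheless tractable on every finite lattice [13], and it is natural to ask on which lattices a single minimum cut suffices.
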